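\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\res}{\operatorname{res}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\topic}[1]{\medskip\noindent\textbf{#1}\ }

\title[Maximum Size, Then Maximum Weight]{Maximum Size, Then Maximum Weight: A Switch Scheduler That Can Be Unstable under Independent Bernoulli Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
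On the input-queued switch, the BAR-SOT method of Srinivasan, Turkay, and Honnappa is measured against, and regularized toward, the rule that serves a maximum-size matching and breaks ties by maximum weight. The reported gain over that rule is at most about $5\%$. We show that the possible gain is infinite. We construct a switch with unit costs, independent Bernoulli arrivals and load below one on which the backlog of the rule grows linearly in time, almost surely, however the remaining ties are broken. The switch is very large and its load is very close to one. On the same switch we study the softened rule, in which cardinality has a finite coefficient $\alpha$. With the other parameters fixed, the Gibbs control of any fixed dual with sublinear increments has mean backlog $\Theta(\alpha)$ as $\alpha\to\infty$. An explicit quadratic function of the port workloads, used as the dual, keeps the mean backlog bounded uniformly in $\alpha$. The construction is a feedback loop. A tree of nearly saturated ports multiplies backlog by about $13/12$ per level while spreading it over ever shorter queues, and the priority of size over weight gathers it again at one port.
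\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and Motivation}

\citet{sth} recast average-cost control as a self-transport problem (BAR-SOT), regularize it by relative entropy to a reference control, and schedule with the Gibbs kernel of a learned dual function. One of their two test problems is the input-queued switch, where a single heuristic plays two roles. The heuristic, which they take from work of Lu and coauthors and call Algorithm~2, serves a matching of maximum size and, among those, one of maximum cost-weighted backlog. It is the benchmark, which the learned dual beats by up to $5.3\%$. In softened form it is also the reference control, on which the stability of the learned schedule rests. Their experiments suggest that Algorithm~2 is nearly optimal on large switches. The stability of the softened form is observed there and not proved.

We ask how large the improvement over Algorithm~2 can be, and what a dual must look like to obtain it. Theorem~\ref{thm:main} gives a switch with unit costs, independent Bernoulli arrivals and load below one on which the backlog of Algorithm~2 grows linearly with probability one. The optimal cost is finite, so no approximation ratio holds. Corollary~\ref{cor:costs} extends the failure to every cost matrix with entries in a fixed range, once the switch is large enough. Theorem~\ref{thm:gibbs} treats the softened rule at unit costs. It is stable at every load below one, but on our switch its cost is of exact order $\alpha$, the coefficient of cardinality. No fixed dual with sublinear increments changes this order, and a quadratic dual removes the growth altogether. These are worst-case statements. The example has an enormous number of ports and a load very close to one, so it does not contradict the experiments.

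The usual way to destabilize a maximum-size rule is to let short queues starve a long one. The tie-break obstructs this: if one queue is strictly the longest, both of its ports are matched, since otherwise it could be added or swapped in. Our example oscillates instead, using two mechanisms. The first is an \emph{amplifier}. When a queue between two nearly saturated ports is drained, both ports fall behind elsewhere, so one cell of backlog becomes two. We arrange that a port receiving one unit hands on $\frac12+\frac13+\frac14=\frac{13}{12}$ units, and we repeat this down a deep tree. The backlog grows exponentially with the depth but sits in very short queues, where it would do no harm under MaxWeight. The second mechanism is a \emph{pump}. The priority of size forces these short queues to be served at the expense of two long queues at a common port. That port then drives the tree with a larger pulse.

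Section~\ref{sec:model} states the results. Section~\ref{sec:traffic} builds the traffic matrix and its fluid model, and Section~\ref{sec:amplifier} analyzes that model. Sections~\ref{sec:growth} and~\ref{sec:entropy} return to the stochastic switch.

\subsection{Literature Survey}\leavevmode

\topic{Maximum-size matching.}
MaxWeight is stable at every load below one \citep{te,mmaw}. Maximum-size matching with random tie-breaking is not, by \citet{mmaw} for three or more ports and by \citet{kzm} for two. These are the closest instability results, and the rule they treat ignores queue lengths. Every maximal matching policy is rate stable below load $1/2$ \citep{dp}. The weighted-delay problem with independent arrivals, from which the benchmark comes, is studied by \citet{lmss}.

\topic{Tie-breaking by backlog.}
Ranking matchings by the workloads of the matched ports gives a maximum-size rule that is throughput optimal \citep{mm,gss}. \citet{sw} propose breaking ties by the logarithms of the queue lengths and conjecture that this rule, MWM-$0^+$, is throughput optimal. Algorithm~2 uses the queue lengths themselves. We know of no earlier proof that a rule of this kind can be unstable under independent arrivals. Our proof does not apply to MWM-$0^+$.

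\topic{Unstable oscillations.}
Proving transience through cycles of growing size goes back to \citet{lk} and \citet{rs}. \citet{bdw} do so for MaxWeight in a multihop network, and they also use many parallel queues to give a large backlog a small weight. In those networks, routing carries the backlog around the cycle. A switch has no routing, and the amplifier and the pump take its place.

\topic{Drift bounds.}
The two upper bounds in Theorem~\ref{thm:gibbs} adapt known arguments. The first is the bound for approximate MaxWeight of \citet{sk}. The second uses the alternating-path argument by which \citet{gss} show that the heaviest ports are served.

\section{The Switch and the Main Results}\label{sec:model}

\subsection{Size-First Policies}
An $N\times N$ switch has one queue for each input--output pair. In slot $t$ the scheduler sees the backlog $Q(t)$ and serves a matching $S(t)$ of nonempty queues, and
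\[
Q(t+1)=Q(t)-S(t)+A(t+1).
\]
We write $|Q|$ for the $\ell^1$ norm and $Y_v$ for the \emph{workload} of a port $v$, the total backlog of its queues. The \emph{weight} of $S$ is $\sum_{e\in S}Q_e$.

\begin{assumption}[Independent arrivals]\label{ass:arrivals}
The matrices $A(t)$ have entries in $\{0,1\}$ and a common law. Each is independent of the past and has independent rows.
\end{assumption}

This covers independent Bernoulli arrivals at all queues. It also covers the model in which each input receives at most one cell per slot, with a random destination. The \emph{load} $\rho$ is the largest row or column sum of the rate matrix $\bar A:=\mathbb EA(1)$. Queues of rate zero are taken to be empty.

\begin{definition}
A policy, possibly randomized and history dependent, is \emph{$\zeta$-accurate} if it always serves a maximum-size matching whose weight is within $\zeta|Q|$ of the largest weight of a maximum-size matching.
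\end{definition}

With unit costs, Algorithm~2 is $0$-accurate, however its remaining ties are broken.

\begin{theorem}[Linear growth]\label{thm:main}
There are a switch size $N$ and a rate matrix $\bar A$ of load $\rho<1$ with the following property. For every arrival law with mean $\bar A$ that satisfies Assumption~\ref{ass:arrivals}, there are $\zeta,c>0$ such that, under every $\zeta$-accurate policy and from every initial state,
\[
\liminf_{t\to\infty}\frac{|Q(t)|}{t}\ge c\qquad\text{almost surely.}
\]
\end{theorem}

With costs $c_e$, Algorithm~2 maximizes $\sum_{e\in S}c_eQ_e$ among maximum-size matchings.

\begin{corollary}[General costs]\label{cor:costs}
For every $L\ge1$, all sufficiently large $N$ and every $N\times N$ cost matrix with entries in $[1,L]$, there is independent Bernoulli traffic of load below one under which the backlog of Algorithm~2 grows linearly, almost surely.
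\end{corollary}

\subsection{The Softened Rule and Its Gibbs Controls}
Take unit costs and fix $\beta,\varepsilon>0$. For a permutation $\sigma$, let $S_\sigma$ be the set of its nonempty queues. The Gibbs control that \citet{sth} associate with a dual $h$ chooses $\sigma$ with probability proportional to the exponential of the \emph{score}
\begin{equation}\label{eq:score}
\alpha|S_\sigma|+\beta\sum_{e\in S_\sigma}Q_e-\frac1\varepsilon\,\mathbb E\,h(Q-S_\sigma+A),\qquad\alpha\ge0.
\end{equation}
The case $h=0$ is their reference control. Let $J_h(\alpha):=\limsup_t t^{-1}\sum_{k<t}\mathbb E|Q(k)|$, with $Q(0)=0$. We say that $h$ has \emph{sublinear increments} if adding one cell to $Q$ changes $h(Q)$ by $o(|Q|)$ as $|Q|\to\infty$.

\begin{theorem}[The price of the reference]\label{thm:gibbs}
Let Assumption~\ref{ass:arrivals} hold with $\rho<1$.
\begin{enumerate}
\item[(i)] If $h$ has sublinear increments, then $J_h(\alpha)=O(1+\alpha)$. On the switch constructed for Theorem~\ref{thm:main}, every such $h$ has $J_h(\alpha)=\Theta(\alpha)$ as $\alpha\to\infty$.
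\item[(ii)] If $h=2\beta\varepsilon N^2\sum_vY_v^2$, summed over all $2N$ ports, then $\sup_{\alpha\ge0}J_h(\alpha)<\infty$.
\end{enumerate}
\end{theorem}

The constants may depend on everything except $\alpha$. Part (ii) shows that a control of the BAR-SOT form achieves the infinite gain over Algorithm~2.

\section{The Traffic Matrix and Its Fluid Model}\label{sec:traffic}

There are three parameters, chosen in this order: a large odd integer $D$, a small $\theta>0$, and a small $\eta>0$. All inequalities below are asserted for such a choice. Put
\begin{equation}\label{eq:parameters}
K:=D^{10},\qquad\Lambda:=D^2K,\qquad\delta:=K^{-10},\qquad\gamma:=\Lambda\,(12/13)^{D-1}.
\end{equation}
Since $\gamma$ is exponentially small in $D$, we have $\gamma\le\delta/16$.

\subsection{The Core Graph}
The core consists of a tree and one further vertex $r$, the \emph{hub}. Each tree vertex $v$ has a scale $\mu_v$. The top vertex $o$ has depth $1$ and $\mu_o=1$. A vertex $v$ of depth less than $D$ is a \emph{relay}. For $j=1,2,3$ it has $K^{j+1}$ children $w$ of \emph{class} $j$, with
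\[
\mu_w:=\frac{\mu_v}{(j+1)K^{j+1}}.
\]
The vertices of depth $D$ are \emph{terminals}. Their scales sum to $(13/12)^{D-1}$.

The edges of the core are called \emph{links}, and each has a nominal rate $\lambda_e$. The \emph{forward} links are $ro$, of rate $1/K$, and the link from each relay to each class-$j$ child $w$, of rate $\mu_w/j$. Each terminal $w$ also has a \emph{return} link $wr$ of rate $\gamma\mu_w$. The return rates sum to $\Lambda$. Set
\[
\ell_r:=3,\quad K_r:=2,\qquad\ell_v:=\mu_v/4,\quad K_v:=K\quad(v\ne r),\qquad\kappa_v:=\ell_v+\sum_{e\ni v}\lambda_e.
\]
Then $\kappa_r\le\Lambda+4$, and $\kappa_v\le2\mu_v$ on the tree.

\subsection{Stores and Tokens}
Tree vertices of odd depth become inputs of the switch. The hub and the vertices of even depth become outputs. Since $D$ is odd, every link joins an input to an output, and it becomes a queue of rate $\eta\lambda_e$. We bring each core port close to saturation by giving it a \emph{store} of $K_v$ further queues.
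\begin{itemize}
\item A core input $u$ has $K$ store queues, each to a new output. Its \emph{main} queue has rate $1-\eta\hat\kappa_u$, where $\hat\kappa_u:=\kappa_u+(K-1)\Lambda\le K\Lambda$. The other $K-1$ have rate $\eta\Lambda$.
\item A core output $v$ has $K_v$ store queues of rate $(1-\eta\kappa_v)/K_v$, each from a new input, called a \emph{feeder}. Each feeder also has a \emph{token} queue of rate $\theta_v$ to a new output. Here $\theta_r:=K^{-5}$, so that $\theta_r^2=\delta$, and $\theta_v:=\theta$ for $v\ne r$.
\end{itemize}
All other rates are zero, and unused ports are added to make the switch square. A core port $v$ has load $1-\eta\ell_v$, a feeder has load at most $\frac12+\theta_v$, and a new output has one queue. Hence $\rho<1$.

\subsection{Fluid Limits}
Fix an arrival law as in Theorem~\ref{thm:main} and a horizon $T$. Let $P(k)$ be the set of queues that are nonempty in $Q(k-1)-S(k-1)$. A sample path with $|Q(0)|=n$ is \emph{typical} if, for every set of queues $P$, every matrix $a$ and every $t\le Tn/\eta$,
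\begin{equation}\label{eq:typical}
\Big|\sum_{k=1}^t\mathbf 1_{\{P(k)=P\}}\big(\mathbf 1_{\{A(k)=a\}}-\mathbb P(A(1)=a)\big)\Big|\le n^{2/3}.
\end{equation}
Consider typical paths with $n\to\infty$ on which, in all slots up to $Tn/\eta$, the served matching has maximum size and its weight is within $o(n)$ of the largest among such matchings. A \emph{fluid limit} is a uniform limit $q$ on $[0,T]$ of $Q(\lfloor nt/\eta\rfloor)/n$ along such a sequence. Since $Q$ has bounded increments, every such sequence has a convergent subsequence.

The \emph{potential} $s_v$ is the level of the main queue at a core input, and of the longest store queue at a core output.

\begin{definition}
A state $q\ge0$ is \emph{balanced} if all token queues vanish, all store queues of each core port $v$ equal $s_v$, and $q_e\le s_u+s_v$ for every link $e=uv$. The cone of balanced states is $\mathcal B$. A link is \emph{slack} if $q_e<s_u+s_v$.
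\end{definition}

On $\mathcal B$ we have $Y_v=K_vs_v+\sum_{e\ni v}q_e$, the sum running over links.

\begin{lemma}[The fluid model]\label{lem:fluid}
There is a constant $C_1$, independent of $T$, such that every fluid limit is $C_1$-Lipschitz and lies in $\mathcal B$ from time $C_1\dist(q(0),\mathcal B)$ on. From that time on, the following hold almost everywhere.
\begin{enumerate}
\item[(F1)] Every core port has $Y_v'\ge-\ell_v$, with equality if $s_v>0$.
\item[(F2)] Every link has $q_e'\le\lambda_e$. A slack forward link has $q_e'\ge(1-1/K)\lambda_e$.
\item[(F3)] A return link $e=ur$ has $q_e'=\lambda_e$ if $q_e<s_u$, and $q_e'\le2\lambda_e-\delta\,(Y_u'+\ell_u)$ if $q_e>0$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:proofs} contains the proof. The last inequality is the pump. The quantity $Y_u'+\ell_u$ is the rate at which the terminal idles, and idling drains its return link regardless of the potential of the hub.

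\section{The Tree as an Amplifier}\label{sec:amplifier}

A \emph{solution} is a Lipschitz path in $\mathcal B$ that satisfies (F1)--(F3). We measure each tree vertex $v$ on its own scale. Let $x_v$ be the level of the forward link into $v$ divided by $\mu_v$, and let $W_v:=Y_v/\mu_v$. For a terminal let $g_v:=q_{vr}/(\gamma\mu_v)$. The \emph{residue} of a state is
\[
\res:=\max\Big\{W_o-x_o,\ \max_{v\ne o}W_v,\ \max_{v\text{ terminal}}g_v\Big\}.
\]
On $\mathcal B$ it vanishes exactly when only the link $ro$ and the store of the hub can be nonempty. Every solution satisfies
\begin{equation}\label{eq:speeds}
x_o'\le1/K,\qquad x_v'\le1,\qquad g_v'\le1,\qquad-\tfrac14\le W_v'\le2.
\end{equation}
The last bound holds because $W_v'=-\frac14$ where $s_v>0$, and $s_v'=0$ almost everywhere on $\{s_v=0\}$.

\subsection{A Single Relay}
Up to a small error, the links leaving a relay are explicit functions of the link entering it.

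\begin{lemma}[Relay formula]\label{lem:relay}
Let $v$ be a relay with $s_v(t_0)=0$. Let $B\ge T$, suppose that $W_w\le B$ on $[0,T]$ for all children $w$ of $v$, and put $\omega:=B/K$. For $t\in[t_0,T]$ define
\[
\Psi_i(t):=\max_{t_0\le t'\le t}\big\{i\,(x_v(t')-x_v(t))-(t-t')\big\}.
\]
Then every child $w$ of class $j$ satisfies
\begin{equation}\label{eq:relay}
\big|x_w(t)-\Psi_{j+1}(t)+(1+1/j)\Psi_j(t)\big|\le20\omega.
\end{equation}
In particular, if $t'$ attains $\Psi_{j+1}(t)$, then
\begin{equation}\label{eq:relay-upper}
x_w(t)\le\min\{\Psi_{j+1}(t),\,x_v(t')-x_v(t)\}+20\omega,\qquad t-t'\le4x_v(t').
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar s:=s_v/\mu_v$. On the scale of a class-$j$ child $w$, the potential of $v$ is $p_j:=(j+1)K^{j+1}\bar s$, and that of $w$ is at most $W_w/K\le\omega$. Hence $x_w\le p_j+\omega$, and the link is slack if $x_w<p_j$.

Let $y_j$ be the total level of the class-$j$ links divided by $\mu_v$. Then $(j+1)y_j$ is the average of $x_w$ over the class, and $y_j'\le1/(j(j+1))$. For $0\le j\le3$ put
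\[
Z_j:=K\bar s+y_1+\dots+y_j\le2K^{j+1}\bar s+2\omega.
\]
Since $x_v+Z_j=W_v-\sum_{i>j}y_i$ and $\frac14+\sum_{j<i\le3}\frac1{i(i+1)}=\frac1{j+1}$, we always have
\[
(x_v+Z_j)'\ge-\tfrac1{j+1}.
\]
If $Z_j>3\omega$, then $\bar s>0$ and $p_i\ge2K^{j+2}\bar s>K\omega=B$ for $i>j$. All links of those classes are then slack, so
\[
(x_v+Z_j)'\le-\tfrac1{j+1}+\tfrac1K.
\]
Integrate the first inequality from an arbitrary $t'$. Integrate the second from the last time in $[t_0,t]$ at which $Z_j\le3\omega$, which exists because $Z_j(t_0)\le2\omega$. As $T/K\le\omega$, this gives
\[
0\le Z_j(t)-\Psi_{j+1}(t)/(j+1)\le4\omega.
\]
The class average $(j+1)(Z_j-Z_{j-1})$ therefore satisfies~\eqref{eq:relay} with error $16\omega$.

Two children $w,w'$ of one class have $x_w,x_{w'}\le\omega$ at time $t_0$. Whenever $x_w-x_{w'}>\omega$, the link to $w'$ is slack, so the difference grows at rate at most $1/K$. It thus never exceeds $2\omega$, which proves~\eqref{eq:relay}. Finally, \eqref{eq:relay-upper} follows from $\Psi_j,\Psi_{j+1}\ge0$ and from using $t'$ in the maximum that defines $\Psi_j$.
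\end{proof}

\begin{example}[An ideal pulse]
If $x_v(t)=(H-t)^+$ and $t_0=0$, the formula gives $x_w(t)=\min\{t/j,\,((j+1)H-t)^+\}$ up to the error. Each child sees the same unit-speed fall from height $H$, delayed by $jH$. The scales of the children sum to $\frac{13}{12}\mu_v$.
\end{example}

The tree clears quickly if the link $ro$ does not fall by much. We prove this in Appendix~\ref{app:proofs}.

\begin{lemma}[Settling]\label{lem:settle}
Let $m>0$, $\res(0)\le m$, $0\le\nu\le m/50$ and $T\ge50Dm$. Suppose that $x_o(t')-x_o(t)\le\nu$ whenever $0\le t'\le t\le T$. Then
\[
\res(T)\le24\nu+m/D^7.
\]
If $\nu=0$ and $T\ge100Dm$, then $\res(T)=0$.
\end{lemma}

\subsection{One Round of the Oscillation}

\begin{definition}
A balanced state is \emph{$b$-charged} if $Y_r>0$ and $Y_r\ge bD\Lambda\max\{\res,x_o\}$. It is \emph{primed at height $H>0$} if $\res=0$ and $s_r=x_o=H$.
\end{definition}

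\begin{lemma}[Priming]\label{lem:prime}
A solution that starts $200$-charged with $Y_r=Y$ becomes primed by time $Y/3$, at a height $H\in[Y/(9K),Y/3]$. Until then $Y_r\ge3H$.
\end{lemma}

\begin{proof}
Let $m:=Y/(200D\Lambda)$, and let $t^*$ be the first time at which $x_o\ge s_r$. Before $t^*$, we have $s_r>0$ and the link $ro$ is slack. Hence $Y_r=Y-3t$ and $x_o'\ge1/(2K)$ there, and $t^*\le Y/3$.

For $t\le100Dm$, \eqref{eq:speeds} shows that $x_o\le2m$ and that the return links hold at most $\Lambda(m+t)\le101D\Lambda m$. Thus
\[
2s_r\ge200D\Lambda m-300Dm-2m-101D\Lambda m>4m,
\]
and $t^*>100Dm$. Lemma~\ref{lem:settle} with $\nu=0$ gives $\res(t^*)=0$. The state is primed at a height with $3H=Y-3t^*$ and $H\ge t^*/(2K)$, so $Y\le9KH$.
\end{proof}

\begin{lemma}[Amplification]\label{lem:wave}
A solution that starts primed at height $H$ reaches, by time $1510D^2H$, a $400$-charged state with $Y_r\ge\Lambda H/(200D)$. Until then $|q|\ge\frac18H\min_v\mu_v$.
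\end{lemma}

\begin{proof}
Put $T_1:=10DH$, $B:=3T_1$, $\omega:=B/K=30H/D^9$ and $\nu_k:=20k\omega$. By~\eqref{eq:speeds}, every $W_v$ is at most $B$ on $[0,T_1]$. Lemma~\ref{lem:relay} therefore applies to every relay, with $t_0=0$.

\emph{Step 1 (the pulse travels down the tree).} We claim that each vertex $v$ of depth $k$ has numbers $H_v\le t_v\le8kH$, with $H-9k\nu_k\le H_v\le2H$, such that
\begin{equation}\label{eq:pulse}
x_v(t_v-H_v)\ge H_v-4\nu_k,\qquad x_v(t)\le\min\{H,(t_v-t)^+\}+\nu_k\quad(0\le t\le T_1).
\end{equation}
Since $9D\nu_D=5400H/D^7$, these bounds give $H_v\ge H/2$ and $x_v\le2H$.

For $o$ take $t_o=H_o=H$. On $[0,T_1]$ we have $s_o\le\omega$ and hence $x_o\le s_r+\omega$. Until $s_r$ first vanishes, $3x_o\le Y_r+2\omega=3(H-t)+2\omega$. That first zero comes by time $H$, and at all later times
\begin{equation}\label{eq:quiet}
x_o(t)\le\omega+t/K.
\end{equation}
This proves~\eqref{eq:pulse} for $o$.

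Now let a relay $v$ satisfy the claim, and let $w$ be a child of class $j$. Define
\[
\tau_i:=\max_{0\le t'\le t_v}\{i\,x_v(t')+t'\},\qquad t_w:=\tau_{j+1},\qquad H_w:=\tau_{j+1}-\tau_j.
\]
Then $t_v\le\tau_j\le t_w\le t_v+8H$ and $H_w\le2H$. By~\eqref{eq:pulse}, $\tau_1\le t_v+\nu_k$ and $\tau_2\ge t_v+H_v-8\nu_k$. As $\tau_i$ is convex in $i$,
\[
H_w\ge\tau_2-\tau_1\ge H_v-9\nu_k.
\]
Let $t'$ attain $\Psi_{j+1}(t)$. If $t'\le t_v$, then $\Psi_{j+1}(t)\le t_w-t$ and $x_v(t')\le H+\nu_k$. If $t'>t_v$, then $x_v(t')\le\nu_k$. In both cases~\eqref{eq:relay-upper} gives the upper bound in~\eqref{eq:pulse} for $w$. At the time $t=\tau_j=t_w-H_w$, the definition of $\tau_i$ gives
\[
\Psi_j(t)\le j\,(\nu_k-x_v(t)),\qquad\Psi_{j+1}(t)\ge H_w-(j+1)x_v(t).
\]
By~\eqref{eq:relay}, $x_w(t)\ge H_w-(j+1)\nu_k-20\omega\ge H_w-4\nu_{k+1}$. The claim follows.

\emph{Step 2 (the return links fill).} By~\eqref{eq:speeds}, every tree vertex satisfies
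\begin{equation}\label{eq:hold}
W_v(t)\ge x_v(t')-(t-t')/4\qquad(t'\le t).
\end{equation}
Let $v$ be a terminal and $t\in[t_v,t_v+H/2]$. Taking $t'=t_v-H_v$ gives $W_v(t)\ge H_v/2-4\nu_D$. Since $g_v\le T_1$,
\[
Ks_v/\mu_v=W_v-x_v-\gamma g_v\ge H/4-5\nu_D-\gamma T_1\ge H/5>K\gamma g_v.
\]
So $q_{vr}<s_v$, and (F3) gives $g_v'=1$. Thus $g_v\ge H/4$ on $I_v:=[t_v+H/4,t_v+H/2]$, an interval that takes up a fraction $1/(40D)$ of $[0,T_1]$. By averaging, there is a time $t^\sharp$ such that the terminals with $t^\sharp\in I_v$ have total return rate at least $\Lambda/(40D)$. Hence $Y_r(t^\sharp)\ge\Lambda H/(160D)$.

\emph{Step 3 (the tree clears).} Let $T_2:=T_1+50DB\le1510D^2H$. By (F1), on $[t^\sharp,T_2]$,
\[
Y_r\ge\Lambda H/(160D)-3T_2\ge\Lambda H/(200D).
\]
We have $\res(T_1)\le B$, and~\eqref{eq:quiet} gives $x_o\le1600H/D^8$ on $[T_1,T_2]$. Lemma~\ref{lem:settle}, with $m=B$, shows that $\max\{\res,x_o\}\le31H/D^6$ at time $T_2$. That state is $400$-charged.

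\emph{Step 4 (the backlog stays large).} For a relay, \eqref{eq:hold} gives $W_v\ge\frac34H_v-4\nu_D\ge H/8$ on $[t_v-H_v,t_v]$. On $[t_v,\tau_3]$ it gives $W_v(t)\ge(\tau_4-t)/4\ge(\tau_4-\tau_3)/4\ge H/8$. The corresponding interval of each child starts at some $\tau_j\le\tau_3$. For a terminal, \eqref{eq:hold} gives $W_v\ge H/8$ on $[t_v-H_v,t_v+H/2]$. Along the path to a terminal with $t^\sharp\in I_v$, these intervals cover $[0,t^\sharp]$. After $t^\sharp$, Step~3 applies.
\end{proof}

Together the two lemmas multiply $Y_r$ by at least $\Lambda/(1800DK)=D/1800$.

\subsection{Arbitrary Initial States}
To obtain growth with probability one, we show that a solution that never becomes charged must shrink.

\begin{lemma}[Dichotomy]\label{lem:dichotomy}
Let $m>0$, $s_r(0)=0$ and $\res(0)\le m$. By time $D^7m$, the solution reaches either a $400$-charged state or a state with $s_r=0$ and $\res\le m/2$.
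\end{lemma}

\begin{proof}
Since $x_o(0)\le s_o(0)\le m/K$, we have $x_o(t)\le(m+t)/K$. At time $T=50Dm$, Lemma~\ref{lem:settle} gives $\max\{\res,x_o\}\le2m/D^7$. If $Y_r(T)\ge800D^6m$, the state is $400$-charged. Otherwise (F1) forces $s_r$ to vanish at some $t\in[T,801D^6m]$. Up to that time $x_o\le802m/D^4$, so Lemma~\ref{lem:settle} gives $\res(t)\le m/2$.
\end{proof}

For a small $\xi>0$, let $\mathcal C$ be the set of states $q\ne0$ whose distance from the $400$-charged states is at most $\xi|q|$. On charged states, $|q|$ is at most a constant times $Y_r$. Hence there is $c_2>0$ with
\begin{equation}\label{eq:comparable}
c_2|q|\le Y_r\le|q|\qquad(q\in\mathcal C).
\end{equation}

\begin{proposition}\label{prop:fluid}
For $\xi$ small enough there are $T,c_3>0$ such that every fluid limit on $[0,T]$ has the following properties.
\begin{enumerate}
\item[(a)] At some time, $|q|\le1/3$ or $q$ is $400$-charged.
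\item[(b)] If $q(0)\in\mathcal C$, then at some time $q$ is $400$-charged with $Y_r\ge3Y_r(0)$, and $|q|\ge2c_3$ until then.
\end{enumerate}
\end{proposition}

\begin{proof}
Recall that $|q(0)|=1$. By Lemma~\ref{lem:fluid}, $q$ is a solution after a bounded time. By (F1), $s_r$ vanishes within a further bounded time, and the residue is then bounded. When $s_r=0$, $|q|$ is at most a constant times $\res$. A bounded number of applications of Lemma~\ref{lem:dichotomy} proves (a).

For (b), the state at time $C_1\xi$ is balanced and within $O(\xi)$ of a $400$-charged state whose $Y_r$ is bounded below. For small $\xi$ it is $200$-charged, has $Y_r\ge Y_r(0)/2$, and $|q|\ge1/2$ up to that time. Apply Lemmas~\ref{lem:prime} and~\ref{lem:wave}, and use $D/3600\ge3$.
\end{proof}

\section{From the Fluid Model to Almost Sure Growth}\label{sec:growth}

Fix $\xi$ and $T$ as in Proposition~\ref{prop:fluid}. Put $C:=T/\eta$ and $C':=1+N^2C$, so that $|Q(t)|\le C'n$ for $t\le Cn$ when $|Q(0)|=n$.

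\begin{lemma}[One step]\label{lem:step}
There are $\zeta_0\in(0,1)$ and $n_0$ with the following property, under any policy. Let $|Q(0)|=n\ge n_0$. Call a slot \emph{regular} if its matching has maximum size and weight within $\zeta_0n$ of the largest among such matchings. Outside an event of probability at most $\exp(-n^{1/4})$, if all slots $t\le Cn$ are regular, then:
\begin{enumerate}
\item[(a)] at some $t\le Cn$, $|Q(t)|\le n/2$ or $Q(t)\in\mathcal C$;
\item[(b)] if $Q(0)\in\mathcal C$, then at some $t\le Cn$, $Q(t)\in\mathcal C$ and $Y_r(t)\ge2Y_r(0)$, and $|Q|\ge c_3n$ until then.
\end{enumerate}
\end{lemma}

\begin{proof}
The finitely many sums in~\eqref{eq:typical} are martingales with increments bounded by one. By Azuma's inequality, the path is typical with probability at least $1-\exp(-n^{1/4})$ for large $n$. If no $\zeta_0$ and $n_0$ worked for all typical paths, there would be a sequence of counterexamples with $\zeta_0\to0$ and $n\to\infty$. A subsequence converges to a fluid limit. Proposition~\ref{prop:fluid} and uniform convergence give (a) and (b) far enough along that subsequence, a contradiction.
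\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\zeta:=\min\{\zeta_0/C',\xi/4\}$, so that all slots are regular in every application of Lemma~\ref{lem:step}. Fix a large integer $n_1\ge n_0/c_2$. From an arbitrary state, run a \emph{trial} in three phases, ending each step at the first time its target is reached.

\emph{Phase 1.} Apply part (a) as long as $|Q|\ge n_1$ and $Q\notin\mathcal C$. The starting sizes at least halve from step to step, so the probability of a failure is at most $\sum_{k\ge0}\exp(-(2^kn_1)^{1/4})\le\frac12$.

\emph{Phase 2.} If now $|Q|<n_1$, require $n_1$ slots without arrivals, which empty the switch. Then require $n_1$ slots in which exactly the two store queues of the hub receive a cell. This has a fixed positive probability, because the rows are independent, every row sum is below one, and at a feeder of the hub the store rate exceeds the token rate. The two queues end with $n_1+1$ cells in total and differ by at most $\zeta|Q|+1$. In either case we have reached $Q\in\mathcal C$ with $|Q|\ge n_1$.

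\emph{Phase 3.} Apply part (b) forever. Let $Y^{(k)}$ be the value of $Y_r$ at the start of step $k\ge0$. By~\eqref{eq:comparable}, that step starts at a size between $Y^{(k)}\ge2^kc_2n_1$ and $Y^{(k)}/c_2$. The failure probabilities again sum to at most $\frac12$.

A trial thus succeeds with probability at least some $p>0$, independent of the state and the policy. On success, $|Q|\ge c_3Y^{(k)}$ during step $k$, which ends within $2CY^{(k)}/c_2$ slots of the start of Phase~3. So the event $E:=\{\liminf_t|Q(t)|/t\ge c_2c_3/(2C)\}$ occurs. A trial can be started at any time, so the conditional probability of $E$ given any finite history is at least $p$. L\'evy's zero--one law gives $\mathbb P(E)=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:costs}]
Take $\zeta$ from Theorem~\ref{thm:main} for independent Bernoulli arrivals. Cut $[1,L]$ into finitely many intervals whose endpoints have ratio at most $1+\zeta$, and color each queue by the interval of its cost. By the bipartite Ramsey theorem, every large enough switch contains a monochromatic subswitch of the size required in Theorem~\ref{thm:main}. Place the traffic there. Algorithm~2 then attains at least a fraction $1/(1+\zeta)$ of the largest weight of a maximum-size matching, so it is $\zeta$-accurate.
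\end{proof}

\section{Entropy Regularization: The Price of the Reference}\label{sec:entropy}

The softened rule follows the oscillation until the backlog is of order $\alpha$. We prove this here and leave the two upper bounds of Theorem~\ref{thm:gibbs} to Appendix~\ref{app:proofs}. Let $b(n)$ be the largest difference between the last terms of~\eqref{eq:score} for two permutations, over all $|Q|\le n$. If $h$ has sublinear increments, then $b(n)=o(n)$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:gibbs}(i)]
Let $M:=\alpha/(2\beta C')$ and consider a step of Lemma~\ref{lem:step} with $n\le M$. Throughout the step, $|Q|\le\alpha/(2\beta)$. Compare scores with that of a permutation chosen by Algorithm~2. For large $\alpha$ and $n$, a permutation of smaller size loses at least
\[
\alpha/2-b\big(\alpha/(2\beta)\big)\ge\alpha/4\ge\beta n/2.
\]
A permutation of maximum size whose weight is short by more than $\zeta_0n$ loses at least $\beta\zeta_0n-b(C'n)\ge\beta\zeta_0n/2$. The step therefore contains an irregular slot with probability at most $(Cn+1)\,N!\,e^{-\beta\zeta_0n/2}$. This bound does not depend on $\alpha$ and is summable over geometric scales.

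Run the trial of Section~\ref{sec:growth}, with $n_1$ large and independent of $\alpha$, and stop it when $|Q|>M$. In Phase~2, require also that a matching of Algorithm~2 be served in each slot. For $\alpha\ge2\beta n_1$ this has conditional probability at least $e^{-b(2n_1)}/N!$ per slot. The step lengths in Phases~1 and~3 are bounded by geometric series. Hence there are $p,C''>0$, independent of large $\alpha$, such that from every state $|Q|$ exceeds $M$ within $C''M$ slots with probability at least $p$.

At most $N$ cells leave per slot, so $|Q|$ then stays above $M/2$ for at least $M/(2N)$ slots. Every block of $\lceil(C''+1)M\rceil$ slots thus has expected total backlog at least $pM^2/(4N)$. It follows that $J_h(\alpha)$ is at least a constant times $M$.
\end{proof}

\section{Discussion and Conclusion}

The gain of a Gibbs control over Algorithm~2 has no finite bound, even with unit costs and independent arrivals. Softening the rule restores stability, but the instability survives as a cost proportional to the coefficient of cardinality. A fixed dual with sublinear increments cannot remove this cost, and a quadratic in the port workloads can. Those workloads are the features with which \citet{sth} seed their graph-attention network, so the result gives a worst-case reason for that choice. The lower bound concerns a fixed $h$. It says nothing about the exact solution of the regularized equation, which changes with $\alpha$.

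We have not optimized the construction, and we do not know the smallest switch or the smallest load at which Algorithm~2 can fail under independent arrivals. The conjecture of \citet{sw} on MWM-$0^+$ is not settled here. Our amplifier depends on a link being served once its level exceeds $s_u+s_v$, and logarithmic weights do not produce that exchange.

\appendix
\section{Proofs of Main Results}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:fluid}]
Along a subsequence, the occupation measures of the triples $(P(k),A(k),S(k))$ converge in scaled time to $\pi_t\,dt$, where $\pi_t$ is a probability law on a finite set. For a triple, call a queue \emph{nonempty} if it belongs to $P$ or has an arrival. For almost every $t$, the law $\pi=\pi_t$ has three properties.
\begin{itemize}
\item By~\eqref{eq:typical}, $A$ has the arrival law and is independent of $P$.
\item Every queue with $q_e(t)>0$ belongs to $P$. Among matchings of nonempty queues, $S$ maximizes first the size and then $\sum_{e\in S}q_e(t)$. Indeed, a triple that violates this at $t$ cannot occur near $t$ for large $n$.
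\item Every queue has $\eta q_e'=\bar A_e-\pi(e\in S)$. In particular $q$ is Lipschitz.
\end{itemize}
We use freely that two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. A core output \emph{holds a token} if one of its token queues is nonempty.

Steps 1--4 and 6 each treat one kind of defect. In each case we show that, once the earlier kinds vanish, a positive defect falls at rate at least one. The defects are Lipschitz functions of $q$, and they all vanish exactly on $\mathcal B$. They therefore reach zero in turn, within a time proportional to $\dist(q(0),\mathcal B)$, and stay there.

\emph{Step 1 (the total token backlog at a core output $v$).} Suppose that $v$ holds a token and has two nonempty store queues. Then one of its tokens is served. Otherwise a feeder with a token must be matched to $v$, and trading that edge for the token and a different nonempty store queue increases the size.

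At least two store queues receive a cell with probability at least $1/5$, independently of $P$. (As $\eta\to0$ the probability tends to $1/4$ at the hub and is close to $1-2/e$ elsewhere.) So the mean number of tokens of $v$ served is at least $\frac15\pi(P\text{ contains a token queue of }v)$. A positive token backlog thus falls at rate at least $(\frac15-K_v\theta_v)/\eta\ge1$. Where it is zero, that mean equals $K_v\theta_v$. Adding the chance of a new token gives
\begin{equation}\label{eq:token}
\pi(v\text{ holds a token})\le6K_v\theta_v.
\end{equation}

\emph{Step 2 (longest minus shortest store queue at a core output $v$).} Suppose this defect is positive. If $v$ holds no token and every main queue has an arrival, then $v$ serves a longest store queue. Indeed, such a queue could be added if $v$ were unmatched, or swapped for a shorter one. A served link $uv$ could be traded for it and the main queue of $u$.

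By~\eqref{eq:token}, this event has probability at least $1-1/(4K_v)$. The longest queues have equal derivatives, so each is served with probability at least $3/(4K_v)$. A shortest queue is served with probability at most $1/(4K_v)$. Their arrival rates are equal, so the defect falls at rate at least $1/(2K_v\eta)$.

\emph{Step 3 (longest store queue minus main queue at a core input).} A store queue of a core input is served only if it is a longest one, since each has a private output. A main queue that is not longest thus rises at rate $1/\eta-\hat\kappa_u$, while the others rise at rate at most $\Lambda$.

\emph{Step 4 (the excess $(q_e-s_u-s_v)^+$ of a link).} Let $e=uv$, with $u$ the input. By Step~2,
\begin{equation}\label{eq:potentials}
s_u'=-\hat\kappa_u+\frac{\pi(\text{main queue of }u\text{ unserved})}{\eta},\qquad
K_vs_v'=-\kappa_v+\frac{\pi(\text{store of }v\text{ unserved})}{\eta}.
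\end{equation}
Suppose that $q_e>s_u+s_v$ and that all token queues of $v$ receive a cell. Then $S$ cannot contain both the main queue of $u$ and a store queue of $v$. Trading these for $e$ and the token at the freed feeder would keep the size and increase the weight. The two probabilities in~\eqref{eq:potentials} therefore sum to at least $\theta_v^{K_v}$. For small $\eta$ the excess falls at rate at least one.

\emph{Step 5 (service of slack links).} Suppose that a slack link $e=uv$ is served, with $u$ the input. We claim that the store of $u$ is empty and that $v$ holds a token.

If the store of $u$ is nonempty, it has a nonempty queue of level at least $s_u$. When $s_v=0$, swapping $e$ for this queue increases the weight. When $s_v>0$, trade $e$ for this queue and a store queue of $v$, dropping the token at that feeder if it is served. This increases the size, or keeps the size and increases the weight. So the store of $u$ is empty, $s_u=0$, and $q_e<s_v$. If $v$ held no token, swapping $e$ for a store queue of $v$ would increase the weight. This proves the claim.

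In particular, a slack link is never served when $s_u>0$. An empty store at $u$ requires that its main queue have no arrival. That has probability $\eta\hat\kappa_u$ and is independent of whether $v$ holds a token. By~\eqref{eq:token}, a slack link has
\[
\pi(e\in S)/\eta\le6K\Lambda K_v\theta_v.
\]
For $e=ro$ the right side is $12D^2K^{-3}\le\lambda_e/K$. For the other forward links it is at most $\lambda_e/K$ by the choice of $\theta$. This proves (F2) and the first part of (F3).

\emph{Step 6 (main queue minus shortest store queue at a core input $u$).} If this defect is positive, then $s_u>0$, so $u$ is always matched and $Y_u'=-\ell_u$. The store queues below $s_u$ are unserved and rise at rate $\Lambda$. Suppose that $s_u'>0$. Then all store queues of $u$ rise, so some link $e=uv$ has $q_e'<0$. By Step~5 it is not slack, so $q_e'=s_u'+s_v'$. By~\eqref{eq:potentials}, $s_u'<-s_v'\le\kappa_v/K_v\le\Lambda-1$. In all cases the defect falls at rate at least one.

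\emph{Step 7 (idleness).} For every core port, $Y_v'+\ell_v=\pi(v\text{ unmatched})/\eta$. An input with a nonempty store is matched. So is an output with $s_v>0$, since a store queue could otherwise be added or swapped for a token. This proves (F1).

It remains to treat a return link $e=ur$ with $q_e>0$. Let $v$ be the parent of $u$, let $E$ be the event that the store of $u$ is empty, and let $G$ be the event that both token queues of the hub receive a cell. Let $F$ be the event that $v$ holds a token, or the store of $v$ is empty, or the main queue of some core input other than $u$ has no arrival.

On $(E\cap G)\setminus F$ the link $e$ is served. Suppose not. If $u$ is matched, it is matched to $v$, and we swap that link for a nonempty store queue of $v$. If $r$ is matched to a feeder, we swap that edge for the feeder's token. If $r$ is matched to a core input, we swap that link for the input's main queue. The size is unchanged and both $u$ and $r$ are now free, so adding $e$ gives a larger matching.

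Since rows are independent, $\pi(E\cap G)=\delta\pi(E)\ge\delta\pi(u\text{ unmatched})$. The store of $v$ is never empty if $s_v>0$. If $s_v=0$, it is empty with probability at most $\eta\kappa_v$, by~\eqref{eq:potentials}. Hence $\pi(F)\le6K\theta+O(\eta)$. The event $F$ is independent of the arrivals at $u$, so $\pi(E\cap F)\le\eta\hat\kappa_u\pi(F)\le\eta\lambda_e$ for small $\theta$ and $\eta$. Altogether,
\[
\pi(e\in S)/\eta\ge\delta\,(Y_u'+\ell_u)-\lambda_e,
\]
which completes (F3).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:settle}]
First let $T\le100Dm$. By~\eqref{eq:speeds} we may use Lemma~\ref{lem:relay} with $B=3T$, so $\omega\le300m/D^9$. Put $\nu':=\nu+20D\omega$.

\emph{Forward links.} By (F1), every tree potential vanishes at some time in $[0,5m]$. For $o$ this uses the hypothesis on $x_o$. On that interval $x_v\le6m$ for $v\ne o$. We claim that every vertex of depth $k\ge2$ satisfies
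\[
x_v\le6m+20k\omega\le7m\ \text{ on }[0,T],\qquad x_v\le\nu+20k\omega\ \text{ on }[30km,T].
\]
For $k=2$, \eqref{eq:relay-upper} gives $x_v\le\nu+20\omega$ after time $5m$. The inductive step is again~\eqref{eq:relay-upper}, in which $t-t'\le28m$.

\emph{Workloads.} For $v\ne o$, $W_v$ falls at rate $\frac14$ while $s_v>0$. When $s_v=0$, a relay has $W_v\le x_v+\frac{13}{12}\max_wx_w$, the maximum running over its children, and a terminal has $W_v=x_v+\gamma g_v\le x_v+\omega$. Hence $W_v\le15m$ throughout, and $s_v$ vanishes in every interval of length $61m$. It follows that $W_v\le3\nu'$ on $[31Dm,T]$. The same argument gives $W_o-x_o\le3\nu'$ there, since this quantity rises by at most $\nu$ over an interval on which $s_o>0$.

\emph{Return links.} Let $v$ be a terminal with $g_v>0$ on $(t',t]$. Integrating (F3) and using $\gamma\le\delta/16$ gives
\[
0\le\gamma g_v(t)\le\gamma g_v(t')+\delta W_v(t')-\delta(t-t')/8,
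\]
so $t-t'\le8W_v(t')+g_v(t')$. A maximal such interval starts at time zero or at a zero of $g_v$, and so has length at most $121m$. One that ends at $T$ therefore starts at a zero of $g_v$ after time $31Dm$, and has length at most $24\nu'$. Since $g_v'\le1$, we obtain
\[
\res(T)\le24\nu'\le24\nu+m/D^7.
\]

This bound is at most $m$. For larger $T$, divide $[0,T]$ into intervals of length between $50Dm$ and $100Dm$ and apply it to each in turn. If $\nu=0$, apply it successively with $m,m/2,m/4,\dots$. Then $\res\le2^{-k}m$ from time $100Dm(1-2^{-k})$ on, which proves the last claim.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:gibbs}]
(i) Let $w^*$ be the largest weight of any matching. Then $w^*\ge|Q|/N$, and $\sum_e\bar A_eQ_e\le\rho w^*$ by Birkhoff's theorem. Under a Gibbs law on $N!$ alternatives, the mean score is within $\log N!$ of the maximum. The mean served weight is therefore at least $w^*-(\alpha N+b(|Q|)+\log N!)/\beta$. The one-slot drift of $\sum_eQ_e^2$ is at most
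\[
-\frac{2(1-\rho)}N|Q|+\frac2\beta\big(\alpha N+b(|Q|)+\log N!\big)+2N\le-\frac{1-\rho}N|Q|+O(1+\alpha).
\]
Summing over time gives $J_h(\alpha)=O(1+\alpha)$.

(ii) Up to a term that does not depend on $\sigma$ and a bounded error, the score is
\[
\alpha|S_\sigma|+\beta\sum_{e\in S_\sigma}Q_e+4\beta N^2\sum_{v\text{ matched by }S_\sigma}Y_v.
\]
Let $Y^*:=\max_vY_v>0$, and call $v$ \emph{heavy} if $Y_v\ge(1-\frac1{2N})Y^*$. Suppose that $S_\sigma$ leaves a heavy port $v$ unmatched. If an augmenting path starts at $v$, flip it. Otherwise, the $k$ ports on the side of $v$ that can be reached by alternating paths, including $v$, have only $k-1$ neighbors. Their workloads sum to at most $(k-1)Y^*$, so one of them has workload at most $(1-\frac1N)Y^*$. Flip the path to that port.

In both cases the size does not fall, the matched workload rises by at least $Y^*/(2N)$, and the weight falls by at most $NY^*$. Completing the new matching to a permutation lowers none of the three terms. The score thus rises by at least $\beta NY^*-O(1)$. So all heavy ports are matched with probability tending to one as $Y^*\to\infty$, uniformly in $\alpha$.

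Choose $p\ge2$ with $2N(1-\frac1{2N})^{p-1}\le(1-\rho)/4$. For large $Y^*$,
\[
\sum_vY_v^{p-1}\big(\rho-\mathbb P(v\text{ matched})\big)\le-\frac{1-\rho}4\,(Y^*)^{p-1}.
\]
The function $\|Y\|_p^2$ has the Lipschitz gradient $2\|Y\|_p^{2-p}(Y_v^{p-1})_v$, and $Y$ has bounded increments. Its drift is therefore at most $-c|Q|+O(1)$, with $c>0$ and both constants independent of $\alpha$. Summing over time proves (ii).
\end{proof}

\end{document}
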